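# An $O(n^{3-2\sqrt2+\varepsilon})$-Approximation for Minimum-Power $k$-Edge-Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph with edge costs, let every node pay for its most expensive edge; the total payment is the power of the graph. In the *Min-Power $k$-Edge-Connected Spanning Subgraph* problem (MP$k$-ECSS) we seek a $k$-edge-connected spanning subgraph of least power in a simple undirected graph on $n$ nodes. Hajiaghayi, Kortsarz, Mirrokni and Nutov gave an $O(\sqrt n)$-approximation algorithm for it. For every fixed $\varepsilon>0$, we give a deterministic polynomial time algorithm with ratio $O(n^{3-2\sqrt2+\varepsilon})$, for all $k$ and all nonnegative costs. Here $3-2\sqrt2<0.172$. Under the Dense versus Random hypothesis this exponent is best possible. We also show that MP$k$-ECSS cannot be approximated within $2^{\log^{1-\varepsilon}n}$ for any fixed $\varepsilon>0$, unless NP has quasi-polynomial time algorithms.

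## 1. Introduction

A wireless station that transmits far enough to reach one neighbor also reaches all closer ones. Its energy consumption is thus set by its most expensive link. A basic question in wireless network design is how much harder the classical fault-tolerance problems become under this objective.

Hajiaghayi, Kortsarz, Mirrokni and Nutov [10] studied this question for degree, node-connectivity and edge-connectivity requirements. For the first two, the answer is now known up to constants. Their $O(\log^4 n)$ ratio for degree requirements was improved to $O(\log n)$ [11], to $O(\log k)$ [5], and recently to $2$ [1]. Together with a reduction from [10] and the constant ratio for the min-cost problem [6], this gives a constant ratio for min-power $k$-node-connectivity.

Edge-connectivity behaves differently. To our knowledge, the best ratios for general $k$ are still $O(k)$ [9] and $O(\sqrt n)$ [10]. Lando and Nutov [13] gave evidence that no polylogarithmic ratio is possible. For the related problem of $k$ edge-disjoint paths between two given nodes, Nutov [16] obtained ratio $O(\sqrt k)$.

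We use the following notation. The input graph $\mathcal G=(V,\mathcal E)$ is simple and undirected, has $n$ nodes, and has nonnegative edge costs $c(e)$. The *power* of $F\subseteq\mathcal E$ is
$$p(F)=\sum_{v\in V}\max\{c(e):e\in F,\ v\in e\},$$
where an empty maximum is zero. Note that $p(F\cup F')\le p(F)+p(F')$. An edge *crosses* $S\subseteq V$ if exactly one of its ends is in $S$, and $\deg_F(S)$ is the number of edges of $F$ that cross $S$. In MP$k$-ECSS, the integer $k$ is part of the input, $\mathcal G$ is $k$-edge-connected, and we seek $F$ of minimum power such that $(V,F)$ is $k$-edge-connected. The optimal value is denoted by opt. For a vector $z$ we write $z(S)=\sum_{v\in S}z_v$. Logarithms are to base $2$. We prove:

**Theorem 1.** *For every fixed $\varepsilon>0$, MP$k$-ECSS admits a deterministic polynomial time $O(n^{3-2\sqrt2+\varepsilon})$-approximation algorithm.*

The degree of the polynomial depends on $\varepsilon$. Our analysis uses compactness and gives no explicit bound on it.

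The exponent $3-2\sqrt2$ is the one that Chlamtáč, Dinitz and Krauthgamer [3] obtained for *Smallest $m$-Edge Subgraph*, the problem of finding the fewest nodes that span $m$ edges. They observed that it is optimal for that problem under the following hypothesis (see also [2, 4]).

**Dense versus Random hypothesis.** For all $0<\alpha<1$, all sufficiently small $\varepsilon>0$ and all $K\le\sqrt N$, no polynomial time algorithm distinguishes, with high probability, the random graph $G(N,N^{\alpha-1})$ from an $N$-node graph that has a $K$-node subgraph of average degree at least $K^{\alpha-\varepsilon}$.

Their lower bound transfers to our problem through the known connection between power and dense subgraphs [13].

**Theorem 2.** *Under the Dense versus Random hypothesis, MP$k$-ECSS has no polynomial time $O(n^{3-2\sqrt2-\varepsilon})$-approximation algorithm for any fixed $\varepsilon>0$, even for costs in $\{0,1\}$.*

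The instances in Theorem 2 have just one cut that needs paid edges. Thus, under the hypothesis, covering all cuts has the same approximation exponent as covering one.

We prove Theorem 1 through the *Capped Densest Subgraph* problem (CDS).

*Input:* A simple bipartite graph $(X\cup Y,E)$ with $|X|,|Y|\le n$, sets $X_1,\dots,X_q\subseteq X$, and integer caps $r_1,\dots,r_q\ge0$. These define
$$g(z)=\sum_{l=1}^q\min\{r_l,z(X_l)\},\qquad z\in\mathbb R_+^X .$$
For $Z\subseteq X$ and $T\subseteq Y$, let $\mathrm{val}(Z,T)=g(z)$, where $z_x$ is the number of neighbors of $x$ in $T$ if $x\in Z$, and $z_x=0$ otherwise.

*Output:* A pair $(Z,T)$ of maximum *density* $\mathrm{val}(Z,T)/(|Z|+|T|)$.

**Theorem 3.** *A $\rho(n)$-approximation algorithm for CDS gives an $O(\rho(n)\log^4n)$-approximation algorithm for MP$k$-ECSS.*

**Theorem 4.** *For every fixed $\varepsilon>0$, CDS admits a deterministic polynomial time $O(n^{3-2\sqrt2+\varepsilon})$-approximation algorithm.*

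Theorems 3 and 4 imply Theorem 1. The algorithm of Theorem 4 follows the log-density method of Bhaskara et al. [2] and of [3]: guess a constant number of nodes, then repeatedly take neighborhoods and intersections. The new difficulty comes from the caps. In Smallest $m$-Edge Subgraph every dense subgraph with up to $m$ edges is useful. Here, a subgraph found near a few guessed nodes may exceed the caps that it meets. What compensates for this is that the value of an edge in CDS depends only on its end in $X$. Theorem 3 is designed to obtain this property.

Finally, we give a hardness result under a standard assumption. The same bound was proved in [10] for edge-disjoint paths in *directed* graphs.

**Theorem 5.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, MP$k$-ECSS has no polynomial time $2^{\log^{1-\varepsilon}n}$-approximation algorithm for any fixed $\varepsilon>0$, even for costs in $\{0,1\}$.*

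| Previous ratio | New ratio | Hardness (Dense versus Random) | Hardness (NP not in quasi-polynomial time) |
|---|---|---|---|
| $O(\min\{k,\sqrt n\})$ | $O(n^{3-2\sqrt2+\varepsilon})$ | $n^{3-2\sqrt2-\varepsilon}$ | $2^{\log^{1-\varepsilon}n}$ |

**Table 1.** Approximability of MP$k$-ECSS.

Sections 2, 3 and 4 contain the proofs of Theorems 3, 4 and 5, respectively. We close this section with the lower bound.

**Proof of Theorem 2:** Let $\alpha=\sqrt2-1$, so that $\alpha(1+\alpha)=1-\alpha$ and $\alpha^2=3-2\sqrt2$. We may assume that $\varepsilon$ is small. Given a graph $\Gamma$ on $N$ nodes, set $K=\lfloor N^\alpha\rfloor$ and $k=\lfloor K^{1+\alpha-\varepsilon}/2\rfloor\le N^{1-\alpha}$. Take two copies of the node set of $\Gamma$ and put a clique of cost zero on each. For every edge $uv$ of $\Gamma$, add the edges $u_1v_2$ and $v_1u_2$ of cost one. A subgraph that contains both cliques is feasible if and only if it has at least $k$ edges of cost one.

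In the dense case, $\mathrm{opt}\le2K$. In the random case, a fixed set of $t\le k$ nodes spans at most $t/2$ edges in expectation. Hence it spans $3t\log N$ or more edges with probability at most $N^{-3t}$, and with high probability no such set does. A solution of power $t$ gives at most $t$ nodes that span at least $k/2$ edges of $\Gamma$. So $\mathrm{opt}\ge k/(6\log N)$. The gap is $\Omega(N^{\alpha^2-\alpha\varepsilon}/\log N)$, and $n=2N$. □

## 2. Proof of Theorem 3

We maintain an edge set $J$, which initially consists of the edges of cost zero. The algorithm works in *stages*. If $(V,J)$ has edge-connectivity $\lambda<k$ at the start of a stage, then the stage raises it to at least
$$\tau=\min\{k,\lfloor3\lambda/2\rfloor+1\}.$$
There are $O(\log n)$ stages. Fix one of them.

A nonempty set $S\subsetneq V$ is *deficient* if $\deg_J(S)<\tau$. A *core* is an inclusion minimal deficient set. We will use the standard inequality
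$$\deg_J(S)+\deg_J(T)\ge\deg_J(S\setminus T)+\deg_J(T\setminus S).\tag{1}$$
It shows that the cores are pairwise disjoint. Choose one *terminal* in each core. Then every deficient set contains a terminal. For a terminal $t$, let $\mathcal C_t$ be the family of deficient sets whose only terminal is $t$, and let $\mathcal C=\bigcup_t\mathcal C_t$.

Covering the sets that contain a single core is a known way of raising connectivity by one [7, 12]. The next lemma allows us to raise it by a constant factor.

**Lemma 1.** *Each $\mathcal C_t$ is a chain, and every node belongs to sets of at most two of these chains.*

*Proof.* If $S,T\in\mathcal C_t$ are incomparable, then $S\setminus T$ and $T\setminus S$ are nonempty and contain no terminal. So neither is deficient, contradicting (1).

Suppose that sets $S,T,U$ from three different chains have a common node. A check of each edge gives the well-known inequality
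$$\begin{aligned}\deg_J(S)+\deg_J(T)+\deg_J(U)\ge{}&\deg_J(S\cap T\cap U)+\deg_J(S\setminus(T\cup U))\\&+\deg_J(T\setminus(S\cup U))+\deg_J(U\setminus(S\cup T)).\end{aligned}$$
The first set on the right is nonempty and has no terminal, so its degree is at least $\tau$. Each of the other three contains a terminal, so its degree is at least $\lambda$. Thus $3(\tau-1)\ge\tau+3\lambda$, contradicting $2\tau\le3\lambda+2$. □

The chains can be computed in polynomial time. If $\lambda=0$, each consists of one connected component. Otherwise, every deficient set defines a cut within a factor $3/2$ of the minimum, and all such cuts can be listed in polynomial time [14].

A *phase* computes $\mathcal C$ and adds edges to $J$ until no member of $\mathcal C$ is deficient. After the phase every core contains at least two of the old terminals, so the number of cores has dropped by at least half. Hence a stage has $O(\log n)$ phases. It remains to implement a phase with power $O(\rho\log^2n)\cdot\mathrm{opt}$.

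**Lemma 2.** *One can compute families $\Pi_1(v),\dots,\Pi_N(v)\subseteq\mathcal C$ for every node $v$, where $N=O(\log n)$, with the following property. If an edge $uv$ crosses $S\in\mathcal C$, then $S$ belongs to a family $\Pi_j(u)$ or $\Pi_j(v)$ all of whose members are crossed by $uv$.*

*Proof.* Consider a chain $S_1\subset\dots\subset S_m$ and identify its sets with their indices. For $0\le h\le\lceil\log n\rceil$, split the indices into consecutive blocks of length $2^h$. For $v\in S_m$, let $e(v)$ be the first index with $v\in S_{e(v)}$. Give $v$ the interval $[e(v),m]$. Also, for every block that contains $e(v)$, give $v$ the part of the block before $e(v)$, and the part from $e(v)$ on. By Lemma 1, each node receives $O(\log n)$ families in total. Pad the lists with empty families.

If $u\in S_m$ and $v\notin S_m$, then $uv$ crosses exactly the sets in $[e(u),m]$. If $u,v\in S_m$ and $e(u)<e(v)$, then it crosses exactly those in $[e(u),e(v)-1]$. Take the largest $h$ for which $e(u)$ and $e(v)$ lie in different blocks. These blocks are adjacent, so the interval is the union of a family of $u$ and a family of $v$. □

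At any time during the phase, let $r_S=\max\{\tau-\deg_J(S),0\}$ and $R=\sum_{S\in\mathcal C}r_S$. Adding $F\subseteq\mathcal E\setminus J$ to $J$ decreases $R$ by
$$f(F)=\sum_{S\in\mathcal C}\min\{r_S,\deg_F(S)\}.$$

**Lemma 3.** *If $R>0$, one can find $F\subseteq\mathcal E\setminus J$ with $f(F)>0$ and $p(F)/f(F)\le16N\rho\cdot\mathrm{opt}/R$.*

*Proof.* An edge has *class* $h$ if its cost is in $(2^{h-1},2^h]$. For every nonempty class $h$ and every $j\le N$, define an instance of CDS in which $X$ and $Y$ are copies of $V$. Join $u\in X$ to $v\in Y$ if $uv\in\mathcal E\setminus J$ has class $h$ and crosses all members of $\Pi_j(u)$. For every $S\in\mathcal C$ take the set $\{u\in X:S\in\Pi_j(u)\}$ with cap $r_S$. Denote the value function by $\mathrm{val}_{h,j}$.

Given a pair $(Z,T)$, let $F$ consist of the edges of $\mathcal G$ that correspond to edges between $Z$ and $T$. An edge of $\mathcal G$ has at most two copies, so
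$$p(F)\le2^h(|Z|+|T|),\qquad f(F)\ge\mathrm{val}_{h,j}(Z,T)/2.\tag{2}$$

Fix an optimal solution. Let $O_h$ be the set of its edges of class $h$ outside $J$, and let $V_h$ be the set of their ends. Then $\sum_hf(O_h)\ge R$. Summing a geometric series at each node gives $\sum_h2^h|V_h|\le4\,\mathrm{opt}$. So some $h$ satisfies
$$\frac{f(O_h)}{|V_h|}\ge\frac{2^hR}{4\,\mathrm{opt}}.$$
By Lemma 2, $f(O_h)\le\sum_j\mathrm{val}_{h,j}(V_h,V_h)$. Thus for some $j$, instance $(h,j)$ has a pair of density at least $2^hR/(8N\,\mathrm{opt})$. We run the $\rho$-approximation algorithm on all the instances and take the best resulting $F$. The lemma follows from (2). □

Initially $R\le n^3$. Repeating Lemma 3 until $R=0$ therefore uses power at most $16N\rho(1+\ln n^3)\cdot\mathrm{opt}$. This proves Theorem 3.

## 3. Proof of Theorem 4

For $F\subseteq E$, let $X(F)$ and $Y(F)$ be the sets of ends of its edges. Let $\mu=\lfloor\log n\rfloor+1$ and $L=8\mu^2$. A nonempty $F$ is *$L$-regular* if the $F$-degrees in $X(F)$ are within a factor $L$ of each other, and the same holds in $Y(F)$. The following lemma is standard.

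**Lemma 4.** *Every nonempty $F\subseteq E$ has an $L$-regular subset of size at least $|F|/L$, and a partition into $O(L\log n)$ $L$-regular sets. Both can be found in polynomial time.*

*Proof.* Group the nodes by degree, in powers of two. Some two groups $X',Y'$, with degrees in $[\Delta_X,2\Delta_X)$ and $[\Delta_Y,2\Delta_Y)$, span at least $|F|/\mu^2$ edges. In this subgraph, repeatedly delete nodes of $X'$ of degree below $\Delta_X/(4\mu^2)$ and nodes of $Y'$ of degree below $\Delta_Y/(4\mu^2)$. Since $|X'|\Delta_X\le|F|$ and $|Y'|\Delta_Y\le|F|$, at most $|F|/(2\mu^2)$ edges are lost. What remains is $L$-regular. To get the partition, remove this subset from $F$ and repeat. □

The *greedy order* for a monotone submodular function lists the elements by repeatedly taking one of largest marginal value. If the function vanishes on $\emptyset$, then the first $K$ elements have at least $1-1/e\ge1/2$ times the value of any $K$ elements [15]. The functions $Z\mapsto g(w\mathbf 1_Z)$, for $w>0$, and $T\mapsto\mathrm{val}(Z,T)$ are of this kind. Let $Z(F,w,K)$ consist of the first $\min\{K,|X(F)|\}$ nodes in the greedy order of $X(F)$ for $Z\mapsto g(w\mathbf 1_Z)$.

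**Algorithm Capped-Density($t$)**

1. Set $\mathcal F=\{E\}$.
2. Repeat $t$ times: for all $F,F'$ currently in $\mathcal F$, add to $\mathcal F$ the following sets, if nonempty.
   - (a) The parts of the partition of $F$ from Lemma 4.
   - (b) For every node, the edges of $F$ incident to it.
   - (c) The edges of $F$ with an end in $X(F')$, and the edges of $F$ with an end in $Y(F')$.
   - (d) For all integers $1\le w,K\le n$, the edges of $F$ with an end in $Z(F,w,K)$.
3. For every $F\in\mathcal F$, compute the greedy order of $Y$ for $T\mapsto\mathrm{val}(X(F),T)$. Among all pairs $(X(F),T)$ with $T$ a prefix of this order, return the densest.

For fixed $t$ the algorithm is polynomial. For $t\ge1$, by (b), its output is at least as dense as any single edge, so its ratio is at most $n^2$.

**Passing to exponents.** Suppose that for some $\varepsilon>0$ no fixed $t$ gives ratio $O(n^{3-2\sqrt2+\varepsilon})$. Then for every $\nu=1,2,\dots$ there is an instance, with parameter $n_\nu$, on which Capped-Density($\nu$) has ratio larger than $\nu\, n_\nu^{3-2\sqrt2+\varepsilon}$. In particular $n_\nu\to\infty$.

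Fix a nonprincipal ultrafilter on the indices $\nu$. From now on, a node, a set or a quantity in the instance means a sequence of such objects, one for each $\nu$. Statements about them are meant for a set of indices in the ultrafilter. The *exponent* of a positive quantity $z$ is the limit
$$\|z\|=\lim\frac{\log z_\nu}{\log n_\nu}$$
along the ultrafilter. For a set $S$, $\|S\|$ is the exponent of its size. Polylogarithmic factors have exponent zero. Exponents, and the parameters $s,\delta,\sigma,\zeta$ below, are ordinary real numbers that do not depend on $\nu$.

An edge set is *known* if it enters $\mathcal F$ within a number of rounds that does not depend on $\nu$. Known sets are closed under (a)–(d), and Step 3 examines each of them. A nonempty edge set is *regular* if, on each side, the largest and the smallest nonzero degree have the same exponent.

We first extract a regular graph from an optimal pair. Let $z^*$ be the degree vector of this pair on $X$. For $z^*_x>0$ put
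$$\omega_x=\sum_{l:\,x\in X_l}\min\{1,r_l/z^*(X_l)\}.$$
Then $g(z)\ge\sum_x\omega_xz_x$ for $0\le z\le z^*$, with equality for $z=z^*$. The nodes with $\omega_x<g(z^*)/(2n^2)$ contribute at most half of $g(z^*)$. Hence, for some $\omega$, the nodes with $\omega\le\omega_x<2\omega$ contribute an $\Omega(1/\log n)$ fraction. Divide $g$ by $\omega$, which affects neither the choices of the algorithm nor its ratio. Apply Lemma 4 to the edges of the optimal pair at these nodes. We obtain a regular set $H$ such that
$$g(z)\ge z(X)\quad\text{whenever }0\le z_x\le\deg_H(x)\text{ for all }x\in X.\tag{3}$$
The number of edges per node of $H$ is at least the optimal density, up to a polylogarithmic factor.

Let $\eta$ be the exponent of the density that the algorithm returns. By (3), one edge of $H$ has density at least $1/2$, so $\eta\ge0$. Write the smaller of the two degree exponents of $H$ as $\eta+\gamma$. By our assumption,
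$$\gamma\ge3-2\sqrt2+\varepsilon.\tag{4}$$
If the degrees on one side have a larger exponent $d$, keep each node of the opposite side with probability $n^{\eta+\gamma-d}$. By the Chernoff bound, we may thus assume that all degrees in $H$ have exponent $\eta+\gamma$. We will contradict (4).

**Pieces.** A *piece* is a pair $P=(F_P,H_P)$ of regular edge sets such that $F_P$ is known and $H_P\subseteq F_P\cap H$. Its parameters $a,b,i,A,B,I$ are defined by the following table of exponents.

| | for $F=H_P$ | for $F=F_P$ |
|---|---|---|
| degrees in $Y(F)$ | $\eta+a$ | $\eta+a+A$ |
| degrees in $X(F)$ | $\eta+b$ | $\eta+b+B$ |
| $\lvert X(F)\rvert\,\lvert Y(F)\rvert/\lvert F\rvert$ | $i$ | $i+I$ |

Thus $A,B\ge0$, and
$$\begin{aligned}\|X(H_P)\|&=\eta+a+i,&\qquad\|X(F_P)\|&=\eta+a+i+A+I\le1,\\ \|Y(H_P)\|&=\eta+b+i,&\|Y(F_P)\|&=\eta+b+i+B+I\le1.\end{aligned}\tag{5}$$

A piece $Q$ is a *subpiece* of $P$ if $F_Q\subseteq F_P$ and $H_Q\subseteq H_P$. In that case $a(Q)\le a(P)$ and $b(Q)\le b(P)$. A subpiece with $b(Q)=b(P)$ is an *$X$-restriction*; it satisfies $B(Q)\le B(P)$ and, by (5), $i(Q)\le i(P)$. Similarly, a subpiece with $a(Q)=a(P)$ is a *$Y$-restriction*; it satisfies $A(Q)\le A(P)$ and $i(Q)\le i(P)$.

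Let $F'$ be known and let $\emptyset\ne H'\subseteq F'\cap H$. Take the part of $F'$ in (a) that contains the most edges of $H'$, and apply Lemma 4 to those edges. This gives a piece $Q$ with $F_Q\subseteq F'$, $H_Q\subseteq H'$ and $\|H_Q\|=\|H'\|$. We say that $Q$ *regularizes* $(F',H')$.

In particular, suppose that $F'\subseteq F_P$ and that $H'$ consists of all edges of $H_P$ at a set $S\subseteq X(H_P)$. Then
$$b(Q)=b(P),\qquad\|X(H_Q)\|=\|S\|.\tag{6}$$
Indeed, both hold with "$\le$", and $\|H_Q\|=\|S\|+\eta+b(P)$ forces equality. The symmetric statement holds for $S\subseteq Y(H_P)$.

A piece is *alive* if $a>0$ and $b>0$. It is *sparse* if it is alive and
$$I\ge a+\gamma.\tag{7}$$
The next lemma is the only place where the failure of the algorithm is used for pieces. It is essential that (7) contains $\gamma$ rather than $b$.

**Lemma 5.** *Every alive piece has a sparse subpiece with the same $a$, $b$ and $i$.*

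*Proof.* Let $P$ be alive with $I<a+\gamma$. We find a subpiece with the same $a,b,i$ in which $\|X(F_P)\|$ has dropped by at least $a/2$. This can be repeated only finitely many times, so the lemma follows.

Choose $0<\delta<\min\{a/2,b\}$ with $I+2\delta<a+\gamma$. Let $\Delta$ be the minimum $F_P$-degree in $X(F_P)$, and put
$$w=\lceil n^{\eta+\delta}\rceil,\qquad K=\lceil w|Y(F_P)|/\Delta\rceil,\qquad Z=Z(F_P,w,K).$$
Then $2w\le\Delta$, $K\le n$, and $\|K\|=\eta+\delta+i+I$. The set $F'$ of edges of $F_P$ at $Z$ is known, and $X(F')=Z$.

*Claim:* $g(w\mathbf 1_Z)<Kw/2$.

*Proof:* Sample the nodes of $Y(F_P)$ independently with probability $2w/\Delta$. By the Markov and Chernoff bounds, some outcome $T$ has at most $4K$ nodes and contains at least $w$ neighbors of every node of $Z$. So Step 3, applied to $F'$, finds density at least $g(w\mathbf 1_Z)/(10K)$. The returned density has exponent $\eta<\|w\|$, and hence is smaller than $w/20$. □

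*Claim:* The set $W=X(H_P)\setminus Z$ contains at most half of $X(H_P)$.

*Proof:* Assume $W\neq\emptyset$, so $|Z|=K$. By the previous claim, the last node put into $Z$ had marginal value below $w/2$. Thus, starting from $w\mathbf 1_Z$, raising one coordinate $x\in W$ to $w$ gains less than $w/2$. Let $D$ be the minimum degree in $X(H)$ in the *whole* graph $H$. Then $\|D\|=\eta+\gamma$, so $D\ge w$. By concavity, raising the coordinate to $D$ gains less than $D/2$. Raising several coordinates gains at most the sum of the separate gains. By (3),
$$D|W|\le g(w\mathbf 1_Z+D\mathbf 1_W)\le Kw/2+D|W|/2.$$
Hence $\|W\|\le\|Kw/D\|=\eta+i+I+2\delta-\gamma<\eta+i+a=\|X(H_P)\|$. □

Now regularize $(F',F'\cap H_P)$. By (6), $b$ and $\|X(H_P)\|$ are unchanged. Neither $a$ nor $i$ can increase, so by (5) both are unchanged. Finally, $\|Z\|\le\|K\|\le\|X(F_P)\|-a/2$. □

**Potentials.** For $s>0$ define
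$$\varphi_s=A-sa,\qquad\psi_s=B-sb,\qquad\chi_s=I-si,$$
$$x_s=\varphi_s+\chi_s,\qquad y_s=\psi_s+\chi_s.$$
Note that $\varphi_s<0$ implies $a>0$, and $\psi_s<0$ implies $b>0$. By (5),
$$x_s(P)=\|X(F_P)\|-(1+s)\|X(H_P)\|+s\eta,\tag{8}$$
and similarly for $y_s$. So $x_s$ is small when a small known set contains many nodes of $H$.

Lemmas 6 and 7 are stated for $X$. They also hold for $Y$, with the same proofs, after exchanging $x$ with $y$ and $\varphi$ with $\psi$. The meaning of "sparse" is not changed in this exchange.

**Lemma 6.** *Let $Q$ be a subpiece of $P$. Then $P$ has an $X$-restriction $P'$, sparse if it is alive, with $\|X(H_{P'})\|=\|X(H_Q)\|$ and $x_s(P')\le x_s(Q)$ for all $s$.*

*Proof.* Let $F'$ be the set of edges of $F_P$ at $X(F_Q)$, which is known by (c). Let $H'$ be the set of edges of $H_P$ at $X(H_Q)$. Regularize $(F',H')$, and apply Lemma 5 if the result is alive. The statement follows from (6) and (8). □

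Taking infima over all subpieces $Q$ of $P$, define
$$e^X_s(P)=x_s(P)-\inf_Qx_s(Q),\qquad e^Y_s(P)=y_s(P)-\inf_Qy_s(Q).$$
Both are finite and nonnegative. We call $P$ *$(s,\delta)$-stable* if both are at most $\delta$.

**Lemma 7.** *For all $s,\delta>0$, every piece $P$ has an $X$-restriction $P'$, sparse if it is alive, such that*
$$x_s(P')\le x_s(P)-e_s^X(P)+\delta,$$
$$\varphi_s(P')\le\varphi_s(P)-e_s^X(P)+e_s^Y(P)+\delta,\qquad\chi_s(P')\le\delta.$$

*Proof.* Apply Lemma 6 to a subpiece whose $x_s$ is within $\delta$ of the infimum. This gives the first inequality. The second follows from the identity $\varphi_s=x_s-y_s+\psi_s$, since $y_s(P')\ge y_s(P)-e_s^Y(P)$ and $\psi_s(P')\le\psi_s(P)$.

For the third, take a node of $Y(H_{P'})$. By (b), its stars in $F_{P'}$ and in $H_{P'}$ form a subpiece $Q$ of $P$. By (8), $x_s(Q)=\varphi_s(P')=x_s(P')-\chi_s(P')$. But $x_s(P')$ is within $\delta$ of the infimum. □

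**Lemma 8.** *Let $0<\delta\le1$, and let $P$ be sparse with $\varphi_s(P),\psi_s(P)<-\delta$. Then $P$ has a sparse $(s,\delta)$-stable subpiece $Q$ with*
$$i(Q)\le i(P),\qquad\varphi_s(Q)\le\varphi_s(P)+\delta,\qquad\psi_s(Q)\le\psi_s(P)+\delta.$$

*Proof.* While the current piece is not stable, apply Lemma 7 with error $\delta^2/4$ to the side with the larger of $e^X_s$ and $e^Y_s$. Such a step does not increase $i$, and increases each of $\varphi_s,\psi_s$ by at most $\delta^2/4$. It decreases $x_s$ or $y_s$ by more than $\delta/2$. By (8), it therefore decreases $\|X(F_P)\|+\|Y(F_P)\|$ by more than $\delta/2$. So there are at most $4/\delta$ steps. Both $\varphi_s$ and $\psi_s$ stay negative, so all the pieces are alive, and hence sparse. □

**Lemma 9.** *Let $P$ be alive and $(\sigma,\delta)$-stable, and suppose that $G=-\varphi_\sigma(P)-\psi_\sigma(P)>0$. Then*
$$-\chi_\sigma(P)\ge\frac{\gamma}{a+b}\cdot\frac G\sigma-\delta.$$

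*Proof.* Take a small $\delta'>0$ and set $s=(A+B+3\delta')/(a+b)$. Then
$$\varphi_s(P)+\psi_s(P)=-3\delta',\qquad\sigma-s=\frac{G-3\delta'}{a+b}>0.$$
Apply Lemma 7 to $P$ with $s$ and $\delta'$, once for each side. This gives an $X$-restriction $P'$ and a $Y$-restriction $P''$. The terms $e_s^X$ and $e_s^Y$ cancel, so $\varphi_s(P')+\psi_s(P'')<0$. Hence one of the two pieces is alive, and by (7) it has $I\ge\gamma$.

Say this piece is $P'$; the other case is symmetric. From $\chi_s(P')\le\delta'$ we get $i(P')\ge(\gamma-\delta')/\sigma$. Stability gives $y_\sigma(P)\le y_\sigma(P')+\delta$, and we have $\psi_\sigma(P')\le\psi_\sigma(P)$. Therefore
$$\chi_\sigma(P)-\delta\le\chi_\sigma(P')=\chi_s(P')-(\sigma-s)\,i(P')\le\delta'-\frac{(\sigma-s)(\gamma-\delta')}\sigma.$$
Let $\delta'\to0$. □

**The main inequality.** Regularize $(E,H)$ and apply Lemma 5. This gives a sparse piece $P$ with $a=b=\gamma$, which is fixed from now on. Define $\ell$ by
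$$1=(3+\ell)\gamma+i(P).\tag{9}$$
By (5), (7) and $\eta\ge0$, the parameters of $P$ satisfy
$$0\le A\le\ell\gamma,\qquad B+I\le(2+\ell)\gamma.\tag{10}$$

**Lemma 10.** *Let $\sigma\ge1$ and $\sigma>\ell$, and put $\kappa=(\sigma-\ell)\gamma$. Then $\sigma\, i(P)\ge2\gamma+\kappa/\sigma$.*

We first deduce Theorem 4. If $\ell\ge1$, let $\sigma$ decrease to $\ell$, to get $i(P)/\gamma\ge2/\ell$. If $\ell<1$, take $\sigma=1$, to get $i(P)/\gamma\ge3-\ell$. In both cases $\ell+i(P)/\gamma\ge2\sqrt2$. By (9),
$$\gamma\le\frac1{3+2\sqrt2}=3-2\sqrt2,$$
which contradicts (4).

**Proof of Lemma 10:** The plan is to optimize the side $Y$ alone, and then stabilize at a slowly decreasing sequence of values of $s$. Stabilizing may reduce $a$, which weakens (7). The first optimization ensures that this loss matters only when $a+b$ ends below $\gamma$. In that case Lemma 9 recovers it.

Let $\zeta>0$ be small, and put $\delta=\zeta^3$, $M=\lceil\zeta^{-2}\rceil$ and $s_j=\sigma+j\zeta$. Constants in $O(\zeta)$ may depend on $\sigma$ and $\gamma$.

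Consider the sparse $Y$-restrictions of $P$, that is, its sparse subpieces with $a=\gamma$. They include $P$. Choose one of them, $P^*$, such that $y_\sigma(P^*)\le y_\sigma(P)$ and $y_\sigma(P^*)$ is within $\delta$ of the infimum over this class. Write $i^*=i(P^*)$. Since $i^*\le i(P)$, it suffices to prove
$$\sigma i^*\ge2\gamma+\kappa/\sigma-O(\zeta).\tag{11}$$
By (10) we have $\varphi_\sigma(P^*)\le\varphi_\sigma(P)\le-\kappa$. By (7) and (10),
$$\psi_\sigma(P^*)=y_\sigma(P^*)-\chi_\sigma(P^*)\le\big[(2+\ell)\gamma-\sigma\gamma-\sigma i(P)\big]-\big[2\gamma-\sigma i^*\big]\le-\kappa.$$

Set $Q_{M+1}=P^*$. For $j=M,\dots,0$, obtain a sparse $(s_j,\delta)$-stable piece $Q_j$ from $Q_{j+1}$ by Lemma 8. Denote its parameters by $a_j,b_j,i_j,I_j$. Since $\varphi_\sigma=\varphi_{s_j}+j\zeta a$ and $\psi_\sigma=\psi_{s_j}+j\zeta b$, we have
$$\varphi_\sigma(Q_j)\le\varphi_\sigma(Q_{j+1})-j\zeta(a_{j+1}-a_j)+\delta,\qquad\psi_\sigma(Q_j)\le\psi_\sigma(Q_{j+1})+\delta.\tag{12}$$
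Thus $\varphi_\sigma$ and $\psi_\sigma$ never exceed $-\kappa+(M+1)\delta$, which is below $-\delta$ for small $\zeta$. On an alive piece, $\varphi_{s_j}\le\varphi_\sigma$ and $\psi_{s_j}\le\psi_\sigma$. So Lemma 8 is indeed applicable at every step.

Let $\theta_j=\gamma-a_j\ge0$ and $\Theta=\zeta\sum_{j=1}^M\theta_j$. Since $\theta_{M+1}=0$, summing (12) gives
$$-\varphi_\sigma(Q_0)-\psi_\sigma(Q_0)\ge2\kappa+\Theta-O(\zeta).$$
We always have $a_0+b_0\le2\gamma$. Hence Lemma 9 gives
$$-\chi_\sigma(Q_0)\ge\kappa/\sigma-O(\zeta),\tag{13}$$
and
$$-\chi_\sigma(Q_0)\ge(2\kappa+\Theta)/\sigma-O(\zeta)\qquad\text{if }a_0+b_0\le\gamma.\tag{14}$$

*Case 1: $b_0>i^*-i_0$.* Apply Lemma 6 on the side $Y$ to $P^*$ and its subpiece $Q_0$. The resulting piece $P'$ satisfies
$$a(P')=\gamma,\qquad i(P')\le i^*,\qquad b(P')+i(P')=b_0+i_0.$$
So $b(P')>0$, and $P'$ is a sparse $Y$-restriction of $P$. By the choice of $P^*$,
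$$y_\sigma(P^*)\le y_\sigma(P')+\delta\le y_\sigma(Q_0)+\delta.$$
By (12), $\psi_\sigma(Q_0)\le\psi_\sigma(P^*)+O(\zeta)$. Therefore
$$2\gamma-\sigma i^*\le\chi_\sigma(P^*)\le\chi_\sigma(Q_0)+O(\zeta),$$
and (13) gives (11).

*Case 2: $i^*-i_0\ge\theta_0$.* By (7), $I_0\ge2\gamma-\theta_0$. Since $\sigma\ge1$,
$$\sigma i^*\ge\sigma i_0+\theta_0=I_0+\theta_0-\chi_\sigma(Q_0)\ge2\gamma-\chi_\sigma(Q_0).$$
Again (13) gives (11).

*Case 3: $b_0\le i^*-i_0<\theta_0$.* Now $a_0+b_0<\gamma$, so (14) applies. Let $1\le j\le M$. The stability of $Q_j$ and the construction of $Q_{j-1}$ give, respectively,
$$x_{s_j}(Q_j)\le x_{s_j}(Q_{j-1})+\delta,\qquad\varphi_{s_j}(Q_{j-1})\le\varphi_{s_j}(Q_j)+\zeta(a_j-a_{j-1})+\delta.$$
Hence
$$\chi_{s_j}(Q_j)\le\chi_{s_j}(Q_{j-1})+\zeta(a_j-a_{j-1})+2\delta.$$
Put $m_j=i_j-I_j/s_j$. Divide the last inequality by $s_j\ge1$ and use $I_{j-1}\ge2\gamma-\theta_{j-1}$ to get
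$$m_j\ge m_{j-1}+(2\gamma-\theta_{j-1})\Big(\frac1{s_{j-1}}-\frac1{s_j}\Big)-\zeta(a_j-a_{j-1})-2\delta.$$
We sum over $j$, using $1/s_{j-1}-1/s_j\le\zeta/\sigma^2$ and $1/s_M\le\zeta$. This gives
$$i^*\ge i_M\ge m_M\ge m_0+\frac{2\gamma}\sigma-\frac\Theta{\sigma^2}-O(\zeta).$$
Since $\sigma m_0=-\chi_\sigma(Q_0)$, inequality (14) yields $\sigma i^*\ge2\gamma+2\kappa/\sigma-O(\zeta)$.

So (11) holds in all cases. Letting $\zeta\to0$ proves the lemma. □

This proves Theorem 4, and with it Theorem 1.

## 4. Proof of Theorem 5

We reduce from the following form of Label Cover.

**The Label Cover Problem:**

*Instance:* A simple $d$-regular bipartite *super-graph* with $q$ super-nodes on each side. The super-nodes are disjoint sets of *labels*, $N$ in total. Some pairs of labels in adjacent super-nodes are joined by edges. Each left label has at most one neighbor in each right super-node.

*Objective:* Choose one label in every super-node so as to maximize the fraction of super-edges whose chosen labels are joined. This maximum is the *value* of the instance.

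**Theorem 6 ([8, 17]).** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial time algorithm distinguishes instances of value $1$ from instances of value at most $2^{-\log^{1-\varepsilon}N}$.*

The usual construction gives a super-graph that is regular on each side. Taking suitable numbers of copies of the super-nodes on the two sides makes the degrees equal and preserves the value.

**The reduction.** Set $k=d$. For every left super-node, form a clique on its labels and $k+1$ new nodes. Form one more clique on all the right labels and $k+1$ new nodes. Clique edges have cost zero, and the edges of the Label Cover instance have cost one. The graph has $n=O(N^2)$ nodes.

**Lemma 11.** *If the instance has value $1$, then there is a feasible solution of power $2q$.*

*Proof.* Take all the cliques and the edges between the chosen labels. Every clique is $k$-edge-connected, and every left clique is joined to the right clique by $k$ edges. □

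**Lemma 12.** *If there is a feasible solution of power $\rho q$, then the instance has value at least $1/(64\rho^3)$.*

*Proof.* Call a label *active* if it has power one. There are $\rho q$ active labels, so at least $q/2$ left super-nodes have at most $2\rho$ of them. The clique of such a super-node is crossed by at least $k$ solution edges. Choose in it a label incident to at least $k/(2\rho)$ of these edges. They lead to distinct right super-nodes. Thus on at least $qk/(4\rho)$ super-edges, the chosen left label is joined to an active right label.

At most $q/(8\rho)$ right super-nodes have more than $8\rho^2$ active labels, and they meet at most $qk/(8\rho)$ super-edges. In every other right super-node that has an active label, choose one uniformly at random. Complete the choice arbitrarily. The expected number of satisfied super-edges is at least
$$\frac{qk}{8\rho}\cdot\frac1{8\rho^2},$$
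out of $qk$. □

Apply Theorem 6 with $\varepsilon/2$. If the constructed graph is not $k$-edge-connected, then by Lemma 11 the value is not $1$. Otherwise, Lemmas 11 and 12 give a gap of at least $\frac18\,2^{(\log^{1-\varepsilon/2}N)/3}$. For large $N$ this exceeds $2^{\log^{1-\varepsilon}n}$, which proves Theorem 5.

## References

1. A. Belgi and Z. Nutov, *A tight 2-approximation for min-power edge multicover*, arXiv:2611.39136 (2026).
2. A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan, *Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph*, in Proceedings of STOC (2010), pp. 201–210.
3. E. Chlamtáč, M. Dinitz, and R. Krauthgamer, *Everywhere-sparse spanners via dense subgraphs*, in Proceedings of FOCS (2012); arXiv:1205.0144.
4. E. Chlamtáč, M. Dinitz, and Y. Makarychev, *Minimizing the union: tight approximations for small set bipartite vertex expansion*, in Proceedings of SODA (2017); arXiv:1611.07866.
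5. N. Cohen and Z. Nutov, *Approximating minimum power edge-multi-covers*, J. Comb. Optim., 30 (2015), pp. 563–578.
6. *Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs*, arXiv:2612.09940 (2026).
7. J. Fakcharoenphol and B. Laekhanukit, *An $O(\log^2k)$-approximation algorithm for the $k$-vertex connected spanning subgraph problem*, SIAM J. Comput., 41 (2012), pp. 1095–1109.
8. U. Feige, *A threshold of $\ln n$ for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.
9. M. Hajiaghayi, N. Immorlica, and V. S. Mirrokni, *Power optimization in fault-tolerant topology control algorithms for wireless multi-hop networks*, in Proceedings of MobiCom (2003), pp. 300–312.
10. M. T. Hajiaghayi, G. Kortsarz, V. S. Mirrokni, and Z. Nutov, *Power optimization for connectivity problems*, Math. Program., 110 (2007), pp. 195–208.
11. G. Kortsarz, V. S. Mirrokni, Z. Nutov, and E. Tsanko, *Approximating minimum-power degree and connectivity problems*, Algorithmica, 60 (2011), pp. 735–742.
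12. G. Kortsarz and Z. Nutov, *Approximation algorithm for $k$-node connected subgraphs via critical graphs*, in Proceedings of STOC (2004), pp. 138–145.
13. Y. Lando and Z. Nutov, *On minimum power connectivity problems*, J. Discrete Algorithms, 8 (2010), pp. 164–173.
14. H. Nagamochi, K. Nishimura, and T. Ibaraki, *Computing all small cuts in an undirected network*, SIAM J. Discrete Math., 10 (1997), pp. 469–481.
15. G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, *An analysis of approximations for maximizing submodular set functions I*, Math. Program., 14 (1978), pp. 265–294.
16. Z. Nutov, *A $2\sqrt{2k}$-approximation algorithm for minimum power $k$ edge disjoint $st$-paths*, arXiv:2208.09373.
17. R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.
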